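# EXACT MINIMAX CONTAMINATION BIAS: CENTRALLY SYMMETRIC UNIMODAL MODELS IN EVERY DIMENSION AND EVERY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Simpson (1993) bounded the contamination bias of an estimator below by comparing two members of the model. We show that their bound is the exact minimax bias for multivariate location with any known centrally symmetric unimodal density. This holds in every dimension and for each given contamination fraction $\varepsilon<1/2$. Rotational symmetry is not needed, and one functional is optimal for all norms and all linear contrasts at once. The result extends to linear models with vector responses, errors of the same kind and any known design distribution. It follows from an upper bound for identifiable dominated families with a $p$-dimensional parameter, together with an inequality for translates of a convex body. Two improved lower bounds mark its limits. Without symmetry, the minimax bias can exceed the He–Simpson bound by a factor approaching $2p/(p+1)$. With symmetry, there may still be no functional that attains the bound for all $\varepsilon$ simultaneously.

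*Key words and phrases.* Bias minimax, contamination model, convex body, multivariate location, unimodality, variation distance.

## 1. Introduction.

For a symmetric unimodal density on the line, the median has smaller maximum bias under contamination than any other equivariant estimate of the center, or ties with it [Huber (1964)]. We ask what the smallest attainable bias is when the density is symmetric and unimodal on $\mathbb R^p$.

Let $\{F_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^p$, be a dominated family. Write $\mathcal N_\varepsilon(\theta)$ for the set of distributions $(1-\varepsilon)F_\theta+\varepsilon R$, with $R$ arbitrary, and $d_v(P,Q):=\sup_A|P(A)-Q(A)|$ for the variation distance. Given a norm, the bias of an $\mathbb R^p$-valued functional $T$ and the variation gauge of the model are

$$
b_T(\varepsilon;F_\theta):=\sup_{G\in\mathcal N_\varepsilon(\theta)}\|T(G)-\theta\|,\qquad
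b_v(t;F_\theta):=\sup\{\|\eta-\theta\|:d_v(F_\theta,F_\eta)\le t\}.
$$

Throughout, $0<\varepsilon<1/2$ and $s:=\varepsilon/(1-\varepsilon)$. He and Simpson [(1993), Theorem 2.1] proved that every functional satisfies

$$
\sup_{\eta:\,\|\eta-\theta\|\le b_v(s;F_\theta)}b_T(\varepsilon;F_\eta)\ge\tfrac12\,b_v(s;F_\theta).\tag{1.1}
$$

Their companion upper bound, taken from Donoho and Liu (1988), is $b_v(2\varepsilon;F_\theta)$. In regular models it is about four times as large when $\varepsilon$ is small.

Later work narrowed the gap, mainly for spherical models. The projection estimates of Maronna and Yohai (1993) for regression and of Adrover and Yohai (2002) for location have about twice the bias in (1.1). So does Tukey's median for small $\varepsilon$ [Chen and Tyler (2002)]. See also Zuo, Cui and Young (2004), and Adrover and Ruiz (2025) for a recent account. These estimates do not require the error density to be known. For general models, Chen, Gao and Ren (2016) used the variation gauge to determine minimax risks up to constant factors.

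When the model is known, one can take the center of the set of parameters compatible with $G$, as in optimal recovery [Micchelli and Rivlin (1977)]. In a translation model this set has diameter at most $b_v(s)$. Bohnenblust's (1938) theorem on radius and diameter then gives a bias within a factor $2p/(p+1)$ of (1.1), and Jung's (1901) theorem gives $\{2p/(p+1)\}^{1/2}$ for the Euclidean norm. Gupta, Hopkins and Price (2023) used Jung's theorem for robust mean estimation and found that its factor cannot be avoided when only a covariance bound is assumed. A note added in proof by He and Simpson reports a tightness result of Riedel (1991) for models generated by groups. We know that paper only through the note. Proposition 4.1 below shows that tightness cannot hold for all multivariate translation families.

Here we remove the factor altogether for centrally symmetric densities with convex level sets, the class studied by Anderson (1955). It contains all symmetric log-concave densities and all densities that are nonincreasing functions of a norm. For each such density and each $\varepsilon$ we construct an equivariant functional whose bias equals $\frac12b_v(s)$ in every norm. The construction uses the density and $\varepsilon$.

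The proof compares the upper and lower envelopes of finitely many model densities. In any family, the ratio of the mass lost by the lower envelope to the mass gained by the upper envelope controls the constant in an upper bound for bias. A ratio of at most 1 gives the constant $\frac12$, and a volume inequality shows that symmetric unimodal models have this property.

Section 2 gives the general upper bound. Section 3 contains the volume inequality and the exact minimax theorem. Section 4 raises the lower bound in two examples, which show that neither the symmetry nor the knowledge of $\varepsilon$ can be dropped. Section 5 has some closing comments, and the proofs are collected in Section 6.

## 2. An upper bound for contamination bias.

In this section the $F_\theta$ are distinct and have densities $f_\theta$ with respect to a $\sigma$-finite measure, which is omitted from the integrals.

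### 2.1. *Envelopes.*

The following elementary fact extends the two-point construction of Huber (1964) and He and Simpson (1993).

**LEMMA 2.1.** *Finitely many neighborhoods $\mathcal N_{\varepsilon_i}(\theta_i)$ have a common member if and only if $\int\max_i(1-\varepsilon_i)f_{\theta_i}\le1$.*

For two densities, $\int\max(f_\theta,f_\eta)-1$ and $1-\int\min(f_\theta,f_\eta)$ both equal $d_v(F_\theta,F_\eta)$. For three or more densities these quantities can differ.

**DEFINITION 2.1.** The *imbalance* of the family is the least $\kappa\ge1$ such that

$$
1-\int\min_{0\le i\le p}f_{\theta_i}\le\kappa\Big\{\int\max_{0\le i\le p}f_{\theta_i}-1\Big\}\tag{2.1}
$$

for all $\theta_0,\dots,\theta_p\in\Theta$. The family is *balanced* if $\kappa=1$.

Integrating the inequality $p\max_if_{\theta_i}+\min_if_{\theta_i}\ge\sum_if_{\theta_i}$ shows that $\kappa\le p$ in every family.

### 2.2. *The general bound.*

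Let $D_\theta$ be the closed convex hull of the origin and the vectors

$$
\frac{s\,(\eta-\theta)}{d_v(F_\theta,F_\eta)},\qquad \eta\in\Theta,\quad 0<d_v(F_\theta,F_\eta)\le s.\tag{2.2}
$$

The supremum of a norm over $D_\theta$ is

$$
b_v^*(s;F_\theta):=\sup_{0<t\le s}\frac st\,b_v(t;F_\theta).
$$

This equals $b_v(s;F_\theta)$ whenever $b_v(t;F_\theta)/t$ is nondecreasing on $(0,s]$.

**THEOREM 2.1.** *Suppose the family has imbalance $\kappa$, and fix $\varepsilon$. There is a functional $T$, with values in the closed convex hull of $\Theta$, such that*

$$
T(G)-\theta\in\frac{\kappa}{1+\kappa}\,D_\theta
$$

*whenever $G\in\mathcal N_\varepsilon(\theta)$ and $D_\theta$ is bounded. Consequently, for every norm and every $\theta$,*

$$
b_T(\varepsilon;F_\theta)\le\frac{\kappa}{1+\kappa}\,b_v^*(s;F_\theta).\tag{2.3}
$$

**REMARK 2.1** (Small contamination). Suppose the family is balanced and $b_v(t;F_\theta)/t$ has a finite positive limit as $t\downarrow0$. Then the ratio of the right sides of (2.3) and (1.1) tends to 1 as $\varepsilon\downarrow0$. The corresponding ratio in He and Simpson [(1993), Proposition 2.2] is 4, for a functional that does not depend on $\varepsilon$.

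**REMARK 2.2** (Noninvariant models). Balance does not require a group structure. Suppose $X$ has a known distribution and $Y$ has conditional density $h(y\mid x,x'\theta)$, quasiconcave in its last argument. Logistic and Poisson regression are examples. Given $x$, let $a$ and $b$ index the smallest and largest of the $x'\theta_i$. In an obvious notation $\min_ih_i=\min(h_a,h_b)$, so $\max_ih_i+\min_ih_i\ge h_a+h_b$. Integration over $y$ and then $x$ gives $\kappa=1$.

## 3. Symmetric unimodal models.

### 3.1. *A volume inequality.*

Write $\operatorname{vol}$ for Lebesgue measure on $\mathbb R^m$.

**LEMMA 3.1.** *If $K\subset\mathbb R^m$ is compact, convex and centrally symmetric, then for all $v_0,\dots,v_k\in\mathbb R^m$,*

$$
\operatorname{vol}\bigcup_i(K+v_i)+\operatorname{vol}\bigcap_i(K+v_i)\ge2\operatorname{vol}K.\tag{3.1}
$$

Equality holds for two translates. The first-order behavior of such volumes under small translations has been studied in stochastic geometry; see Kiderlen and Rataj (2017). We need translations of arbitrary size, and we have not found (3.1) in the literature.

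### 3.2. *The minimax bias.*

Let $F_\theta$, $\theta\in\mathbb R^p$, be the distribution of $(X,Y)$, where

$$
Y=X\theta+U.\tag{3.2}
$$

Here $X$ is an $m\times p$ random matrix with any known distribution. Given $X=x$, the error $U$ has a known density $f(u\mid x)$ on $\mathbb R^m$, jointly measurable in $(u,x)$. Contamination may affect both $X$ and $Y$. Multivariate location is the case $X\equiv I_p$. For all $x$ and $t>0$ we assume:

(U) The level set $\{u:f(u\mid x)>t\}$ is convex.

(S) The closure of this set, if nonempty, has a center of symmetry.

Condition (S) holds if $f(\cdot\mid x)$ is even, and it follows from (U) if $m=1$. No moments or smoothness are assumed.

A functional is equivariant if replacing $Y$ by $Y+Xv$ adds $v$ to its value. The distance $\tau(v):=d_v(F_\theta,F_{\theta+v})$ does not depend on $\theta$, so neither does the gauge. Put

$$
W:=\{v\in\mathbb R^p:\tau(v)\le s\}.
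$$

In the location model $W$ is bounded, since $\tau(v)\to1$ as $v\to\infty$ and $s<1$. If $W$ is unbounded, (1.1) already shows that the minimax bias is infinite in every norm.

**THEOREM 3.1.** *In model (3.2) assume* (U) *and* (S). *Fix $\varepsilon<1/2$ and suppose $W$ is bounded. Then the family is balanced, and there is an equivariant functional $T$ such that*

$$
T(G)-\theta\in\tfrac12\,\overline{\operatorname{conv}}\,W\qquad\text{for all }\theta\text{ and all }G\in\mathcal N_\varepsilon(\theta).\tag{3.3}
$$

*For every norm or seminorm and every $\theta$, this functional satisfies*

$$
b_T(\varepsilon;F_\theta)=\inf_{T'}\sup_\eta b_{T'}(\varepsilon;F_\eta)=\frac12\,b_v\Big(\frac{\varepsilon}{1-\varepsilon}\Big),\tag{3.4}
$$

*where the infimum is over all functionals, equivariant or not.*

**REMARK 3.1** (Simultaneous optimality). Since seminorms are allowed, $z'T$ is a minimax estimate of $z'\theta$ for every $z$, and likewise for every subvector of $\theta$. Nothing is lost by requiring the estimates of all contrasts to come from one vector.

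### 3.3. *Multivariate location.*

Suppose now that $Y=\theta+U$, where $U$ has an even density $f$ with convex level sets. For $z\ne0$ let $H_z$ be the distribution function of $z'U$.

**COROLLARY 3.1.** *The functional of Theorem 3.1 satisfies*

$$
|z'(T(G)-\theta)|\le H_z^{-1}\Big(\frac1{2(1-\varepsilon)}\Big)
$$

*for all $z\ne0$ and all $G\in\mathcal N_\varepsilon(\theta)$.*

The right side is the maximum bias of the univariate median of $z'Y$. Thus $T$ matches or improves on the median in every direction, although the directional medians are generally not the projections of any one point.

**EXAMPLE.** Let $U$ be uniform on $[-\frac12,\frac12]^p$, so that $\tau(v)=1-\prod_j(1-|v_j|)_+$. By (3.4) and the arithmetic-geometric mean inequality, the minimax bias in the $\ell_1$ norm is

$$
\frac p2\big\{1-(1-s)^{1/p}\big\}\le\frac12\log\frac{1-\varepsilon}{1-2\varepsilon}.
$$

This is bounded in $p$, whereas the coordinatewise median has $\ell_1$ bias $ps/2$.

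The functional $T$ is defined on the contamination neighborhoods, which need not contain empirical distributions. Its performance can nevertheless be approached from samples, uniformly in the contamination.

**PROPOSITION 3.1.** *In this location model fix $\varepsilon<1/2$, a norm and $\delta>0$. There are estimates $T_n$, based on $n$ independent observations from $G$, and constants $C_1,C_2>0$ such that*

$$
\sup_\theta\sup_{G\in\mathcal N_\varepsilon(\theta)}P_G\big\{\|T_n-\theta\|>\tfrac12b_v(s)+\delta\big\}\le C_1e^{-C_2n}.
$$

## 4. Where the lower bound can be raised.

### 4.1. *An asymmetric density.*

Without (S), more than two parameter values may be needed to determine the bias.

**PROPOSITION 4.1.** *Consider the location family of the uniform distribution on a simplex $K\subset\mathbb R^p$, and the norm with unit ball $K-K$. Then $b_v^*(s)=b_v(s)=1-(1-s)^{1/p}$, while every functional satisfies*

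$$
\sup_\theta b_T(\varepsilon;F_\theta)\ge\frac p{p+1}\big\{(1+s)^{1/p}-1\big\}.\tag{4.1}
$$

As $\varepsilon\downarrow0$, the ratio of the bound (4.1) to the bound (1.1) tends to $2p/(p+1)$. Hence (S) cannot be removed from Theorem 3.1 when $p\ge2$. Comparison with (2.3) also shows that $\kappa=p$ in this family. The constant $\kappa/(1+\kappa)$ is therefore best possible at both ends of the range $1\le\kappa\le p$.

### 4.2. *An unknown contamination fraction.*

The median is minimax for all $\varepsilon$ at once. This feature of Huber's theorem does not extend to the whole symmetric unimodal class.

**PROPOSITION 4.2.** *There are an even log-concave density on $\mathbb R^3$ and a norm such that, in the corresponding location family, every functional $T$ that does not depend on $\varepsilon$ satisfies*

$$
\limsup_{\varepsilon\downarrow0}\frac{\sup_\theta b_T(\varepsilon;F_\theta)}{\frac12b_v(\varepsilon/(1-\varepsilon))}\ge\frac{24}{23}.
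$$

By Theorem 3.1, the denominator is attained at each $\varepsilon$ by some functional. In this model the He–Simpson curve is thus the lower envelope of all maximum bias curves, but it is not itself one of them. Even its slope at the origin cannot be achieved.

## 5. Further remarks.

Theorem 3.1 makes (1.1) an exact benchmark for symmetric unimodal models, so the excess bias of an estimate over $\frac12b_v(s)$ is not due to slack in the bound. The optimal functional uses the error density, the design distribution and $\varepsilon$. We make no claim about its efficiency or its cost of computation, or about models with an unknown scale or scatter matrix. We also do not know the largest constant that can replace $24/23$ in Proposition 4.2 as the density, the norm and the dimension vary.

## 6. Proofs.

We use Helly's theorem in the following form: a family of compact convex subsets of $\mathbb R^p$ has a common point if every $p+1$ of them, repetitions allowed, have one.

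**PROOF OF LEMMA 2.1.** We have $G\in\mathcal N_\varepsilon(\theta)$ if and only if $G\ge(1-\varepsilon)F_\theta$ as measures. Let $g:=\max_i(1-\varepsilon_i)f_{\theta_i}$. Partition the sample space into sets $A_i$ on which the $i$th term attains the maximum. A common member $G$ gives

$$
\int g=\sum_i(1-\varepsilon_i)F_{\theta_i}(A_i)\le\sum_iG(A_i)=1.
$$

Conversely, if $\int g\le1$, the density $g/\int g$ defines a common member. □

**PROOF OF THEOREM 2.1.** Put $c:=\kappa/(1+\kappa)$. Given $G$, let $S$ be the set of $\theta$ such that $G\in\mathcal N_\varepsilon(\theta)$ and $D_\theta$ is bounded. If $S$ is empty, let $T(G)$ be any point of $\Theta$. Otherwise take $\theta_0,\dots,\theta_p\in S$ and write

$$
M:=\max_if_{\theta_i},\qquad L:=\min_if_{\theta_i},\qquad d_{ij}:=d_v(F_{\theta_i},F_{\theta_j}).
$$

Lemma 2.1 gives $\int M-1\le s$. In particular $d_{ij}\le s$, and by (2.1), $1-\int L\le\kappa s$.

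*Average distance.* We claim that every probability vector $\pi$ satisfies

$$
\sum_{i,j}\pi_i\pi_jd_{ij}\le cs.\tag{6.1}
$$

Let $\bar f:=\sum_i\pi_if_{\theta_i}$. At a fixed sample point, let $Z$ and $Z'$ be independent, each equal to $f_{\theta_i}$ with probability $\pi_i$. They take values in $[L,M]$ and have mean $\bar f$. The function $|z-z'|$ is convex in each argument, so $E|Z-Z'|$ does not decrease when each variable is replaced by one with values in $\{L,M\}$ and the same mean. Hence, with $0/0:=0$,

$$
\frac12\sum_{i,j}\pi_i\pi_j|f_{\theta_i}-f_{\theta_j}|
\le\frac{(M-\bar f)(\bar f-L)}{M-L}
\le c^2(M-\bar f)+(1-c)^2(\bar f-L).
$$

The second inequality follows from the identity

$$
(x+y)\{c^2x+(1-c)^2y\}-xy=\{cx-(1-c)y\}^2.
$$

On integrating, the left side of (6.1) is at most $\{c^2+(1-c)^2\kappa\}s=cs$.

*A point close to each $\theta_i$.* We apply von Neumann's minimax theorem to the matrix of distances. This device appears in Gross (1964), and Bousquet, Kane and Moran (2019) used a minimax argument for variation distances in density estimation. With $\lambda$ and $\pi$ ranging over probability vectors,

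$$
\min_\lambda\max_\pi\sum_{i,j}\pi_i\lambda_jd_{ij}
=\max_\pi\min_\lambda\sum_{i,j}\pi_i\lambda_jd_{ij}
\le\max_\pi\sum_{i,j}\pi_i\pi_jd_{ij}\le cs.
$$

So some $\lambda$ satisfies $\sum_j\lambda_jd_{ij}\le cs$ for every $i$. Put $t:=\sum_j\lambda_j\theta_j$. Since $d_{ij}=0$ only if $\theta_i=\theta_j$,

$$
t-\theta_i=\sum_{j:\,d_{ij}>0}\frac{\lambda_jd_{ij}}s\cdot\frac{s(\theta_j-\theta_i)}{d_{ij}}.
$$

The coefficients are nonnegative with sum at most $c$. The vectors belong to $D_{\theta_i}$, which is convex and contains 0. Thus $t\in\theta_i+cD_{\theta_i}$ for every $i$.

*Definition of $T$.* The sets $(\theta+cD_\theta)\cap\overline{\operatorname{conv}}\,S$, $\theta\in S$, are compact and convex, and we have shown that any $p+1$ of them meet. By Helly's theorem their intersection is a nonempty compact convex set. Let $T(G)$ be its centroid, computed in its affine hull. This proves the first assertion and (2.3) for bounded $D_\theta$. For unbounded $D_\theta$ the right side of (2.3) is infinite. □

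**PROOF OF LEMMA 3.1.** We may assume that $K=-K$, that $v_0=0$ and that the $v_i$ are distinct. Let $\psi(y)$ be the Euclidean distance from $y$ to $K$, a convex function. Define a total order on $\mathbb R^m$ by writing $y\prec y'$ if $\psi(y)<\psi(y')$, or if $\psi(y)=\psi(y')$ and $y$ precedes $y'$ lexicographically. Then for every $y$ and every $w\ne0$,

$$
y\prec y+w\quad\text{or}\quad y\prec y-w.\tag{6.2}
$$

Indeed, if neither of $\psi(y\pm w)$ exceeds $\psi(y)$, convexity forces both to equal $\psi(y)$, and one of $y\pm w$ follows $y$ lexicographically.

Let $R(x)$ be the largest of the points $x+v_0,\dots,x+v_k$ in this order. We show that $R$ is one-to-one. Suppose $x\ne x'$ and

$$
R(x)=x+v_i=y=x'+v_j=R(x').
$$

Then $w:=v_j-v_i\ne0$. Maximality of $R(x)$ gives $y+w=x+v_j\prec y$. Maximality of $R(x')$ gives $y-w=x'+v_i\prec y$. This contradicts (6.2).

On each of the finitely many Borel sets $\{x:R(x)=x+v_i\}$, the map $R$ is a translation. Being one-to-one, it therefore preserves the volume of Borel sets.

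Let $C:=\bigcap_i(K-v_i)$ and $B:=\bigcup_i(K+v_i)$, so that $C\subset K\subset B$. If $x\in K\setminus C$, some $x+v_i$ lies outside $K$, and so $\psi(R(x))>0$. Hence $R$ maps $K\setminus C$ into $B\setminus K$, and

$$
\operatorname{vol}K-\operatorname{vol}C\le\operatorname{vol}B-\operatorname{vol}K.
$$

Finally, $C=-\bigcap_i(K+v_i)$ because $K=-K$. This gives (3.1). □

**PROOF OF THEOREM 3.1.** Write $K_{x,t}:=\{u:f(u\mid x)>t\}$. This convex set has finite volume. If the volume is positive, the set is bounded and differs from its closure by a null set. Level sets of volume zero contribute nothing below.

*The gauge.* We have

$$
\tau(v)=E\int_0^\infty\operatorname{vol}\{K_{X,t}\setminus(K_{X,t}+Xv)\}\,dt.
$$

Let $K$ be a convex body, let $w\ne0$ have Euclidean length $|w|$, and let $\ell(y)$ be the length of the chord of $K$ on the line $y+\mathbb Rw$. Fubini's theorem gives the familiar formula [Matheron (1975)]

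$$
\operatorname{vol}\{K\setminus(K+rw)\}=\int_{w^\perp}\min\{r|w|,\ell(y)\}\,dy,\qquad r\ge0.
$$

Thus $r\mapsto\tau(rv)$ is concave and nondecreasing on $[0,\infty)$ and vanishes at 0. In particular,

$$
\tau(rv)\le r\,\tau(v),\qquad r\ge1.\tag{6.3}
$$

Since $W$ is bounded, (6.3) implies $\tau(v)>0$ for $v\ne0$, so the $F_\theta$ are distinct. Taking $r=s/\tau(v)$ in (6.3) shows that each vector (2.2) belongs to $W$. Conversely, each nonzero point of $W$ lies on the segment joining 0 to a vector (2.2). Therefore

$$
D_\theta=\overline{\operatorname{conv}}\,W\quad\text{for every }\theta.\tag{6.4}
$$

Condition (S) has not been used so far.

*Balance.* The maximum over $i$ of $f(y-x\theta_i\mid x)$ exceeds $t$ exactly on $\bigcup_i(K_{x,t}+x\theta_i)$. The minimum exceeds $t$ exactly on the corresponding intersection. Integrating (3.1) over $t$ gives

$$
\int\Big\{\max_if(y-x\theta_i\mid x)+\min_if(y-x\theta_i\mid x)\Big\}\,dy\ge2\int_0^\infty\operatorname{vol}K_{x,t}\,dt=2.
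$$

Averaging over $X$ yields (2.1) with $\kappa=1$.

*Conclusion.* Theorem 2.1 and (6.4) give (3.3). Replacing $Y$ by $Y+Xv$ translates by $v$ both the set $S$ and the intersection whose centroid is $T(G)$. So $T$ is equivariant and its bias is constant in $\theta$. A seminorm has the same supremum over $W$ as over its closed convex hull, so this bias is at most $\frac12b_v(s)$.

The reverse inequality is the argument of He and Simpson. If $v\in W$, Lemma 2.1 provides $G\in\mathcal N_\varepsilon(0)\cap\mathcal N_\varepsilon(v)$. For any $T'$ we then have

$$
\|v\|\le\|T'(G)\|+\|T'(G)-v\|\le2\sup_\eta b_{T'}(\varepsilon;F_\eta).
$$

Taking the supremum over $v\in W$ completes the proof of (3.4). □

**PROOF OF COROLLARY 3.1.** Let $v\in W$. Comparing the probabilities of the half-space $\{y:z'y\le z'v/2\}$ under $F_0$ and $F_v$ gives $2H_z(|z'v|/2)-1\le s$. That is,

$$
H_z(|z'v|/2)\le\frac1{2(1-\varepsilon)}.
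$$

Because $\{f>0\}$ is convex, $H_z$ is strictly increasing where it lies in $(0,1)$. Hence $|z'v|/2$ is at most the stated quantile, and (3.3) gives the result. □

**PROOF OF PROPOSITION 3.1.** Put $r:=\frac12b_v(s)+\delta$. Choose a cube $Q$ centered at 0 such that $(1-\varepsilon)F_0(Q)>1/2$. By Hoeffding's inequality, the coordinatewise median of the first half of the sample lies in $\theta+Q$ except with exponentially small probability, uniformly in $\theta$ and $G$. We subtract this median from the second half and condition on the first half. It is therefore enough to treat $\theta\in Q$.

Let $\mathcal C$ be the compact set of tuples $(\theta_0,\dots,\theta_p)\in Q^{p+1}$ with $\inf_t\max_i\|t-\theta_i\|\ge r$. By Theorem 3.1, the neighborhoods of such a tuple have no common member. By Lemma 2.1, there is then a partition $A_0,\dots,A_p$ of the sample space with $(1-\varepsilon)\sum_iF_{\theta_i}(A_i)>1$.

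The maps $\theta\mapsto F_\theta(A)$ are continuous. Compactness therefore gives a finite class $\mathcal A$ of sets and a number $\zeta>0$ such that each tuple in $\mathcal C$ has a partition drawn from $\mathcal A$ with

$$
(1-\varepsilon)\sum_iF_{\theta_i}(A_i)>1+(p+1)\zeta.
$$

Let $G_n$ be the empirical distribution and set

$$
S_n:=\{\eta\in Q:(1-\varepsilon)F_\eta(A)\le G_n(A)+\zeta\text{ for all }A\in\mathcal A\}.
$$

No tuple of points of $S_n$ belongs to $\mathcal C$. By Helly's theorem, some point $T_n$ is within distance $r$ of every point of $S_n$. It can be chosen as a function of the finitely many counts $nG_n(A)$, so it is measurable. If $\theta\in Q$ and $G\in\mathcal N_\varepsilon(\theta)$, Hoeffding's inequality gives $P_G(\theta\notin S_n)\le|\mathcal A|e^{-2n\zeta^2}$. □

**PROOF OF PROPOSITION 4.1.** In barycentric coordinates $K=\{y\in\mathbb R^{p+1}:y_j\ge0,\ \sum_jy_j=1\}$. Translations are vectors $v$ with $\sum_jv_j=0$, and $\|v\|=\sum_j(v_j)_+$. The set $K\cap(K+v)$ is described by the inequalities $y_j\ge(v_j)_+$, so

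$$
\tau(v)=1-(1-\|v\|)_+^p.
$$

This gives $b_v(s)$. The equality $b_v^*(s)=b_v(s)$ follows from (6.4), which did not use (S).

Let $e_0,\dots,e_p$ be the vertices of $K$ and $\bar e$ their average. Put $a:=(1+s)^{1/p}-1$ and $\theta_i:=a(e_i-\bar e)$. Each $K+\theta_i$ lies in $(1+a)K-a\bar e$, so $\int\max_if_{\theta_i}\le(1+a)^p=1+s$. By Lemma 2.1, some $G$ belongs to every $\mathcal N_\varepsilon(\theta_i)$.

The function $t\mapsto\max_i\|t-\theta_i\|$ is convex and invariant under permutations of the coordinates. It is therefore minimized at $t=0$, where it equals $ap/(p+1)$. Taking $t=T(G)$ gives (4.1). □

**PROOF OF PROPOSITION 4.2.** *The model.* Let $Q:=[-1,1]^3$ and $\mathbf 1:=(1,1,1)'$. For $\beta>0$ put

$$
g(y):=C_\beta\exp(-\beta|\mathbf 1'y|),\qquad f:=g\,1_Q,
$$

where $C_\beta$ makes $f$ a density. Then $f$ is even and log-concave.

The integral $h(\beta)$ of $g$ over a face of $Q$ is the same for all six faces. It is the endpoint value of a marginal density, which is even and log-concave on $[-1,1]$, so $h(\beta)\le1/2$. Also $h$ is continuous and $h(0+)=1/2$. We may therefore fix $\beta\in(0,1]$ with $h(\beta)=\beta/2$. We use the norm

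$$
\|v\|:=\beta\Big(\sum_j|v_j|+|\mathbf 1'v|\Big).
$$

*An expansion.* Take finitely many vectors $v_i$ and numbers $a_i$, and let $r_j:=\max_iv_{ij}-\min_iv_{ij}$. As $\delta\downarrow0$,

$$
\begin{aligned}
&\int\max_i(1-\beta\delta a_i)f(y-\delta v_i)\,dy\\
&\qquad=1+\frac{\beta\delta}2\Big\{\sum_jr_j+\max_i(\mathbf 1'v_i-a_i)+\max_i(-\mathbf 1'v_i-a_i)\Big\}+O(\delta^2),
\end{aligned}\tag{6.5}
$$

uniformly for bounded $v_i$ and $a_i$.

To see this, let $Q_\delta:=\bigcup_i(Q+\delta v_i)$. It differs from the smallest coordinate box containing it by a set of volume $O(\delta^2)$. Since $g$ is Lipschitz,

$$
\int_{Q_\delta}g=1+h(\beta)\,\delta\sum_jr_j+O(\delta^2).
$$

The points of $Q_\delta$ within $O(\delta)$ of the boundary of $Q$ or of the plane $\mathbf 1'y=0$ form a set of volume $O(\delta)$, on which the integrand in (6.5) is $g(y)+O(\delta)$. Elsewhere in $Q_\delta$ the integrand is

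$$
g(y)\Big[1+\beta\delta\max_i\{\operatorname{sgn}(\mathbf 1'y)\,\mathbf 1'v_i-a_i\}\Big]+O(\delta^2).
$$

Each sign has probability $1/2$ under $f$, and (6.5) follows.

Applied to the two points $0$ and $v$ with $a_i=0$, (6.5) gives $\tau(v)=\frac12\|v\|+O(\|v\|^2)$ as $v\to0$. Since $\tau$ is nondecreasing along rays,

$$
\tfrac12b_v(s)=\varepsilon+O(\varepsilon^2).\tag{6.6}
$$

*Four parameter values.* Let

$$
v_1:=(-1,1,1)',\quad v_2:=(1,-1,1)',\quad v_3:=(1,1,-1)',\quad v_4:=-\mathbf 1.
$$

Fix $\zeta>0$ and put $a_1=a_2=a_3:=3+\zeta$ and $a_4:=7+\zeta$. The expression in braces in (6.5) is

$$
6+(-2-\zeta)+(-4-\zeta)=-2\zeta<0.
$$

Put $\varepsilon_i:=\beta\delta a_i$. By Lemma 2.1, for all small $\delta$ the four neighborhoods $\mathcal N_{\varepsilon_i}(\delta v_i)$ have a common member $G_\delta$.

For any $t\in\mathbb R^3$,

$$
\begin{aligned}
\|t-v_i\|/\beta&\ge(v_i+\mathbf 1)'(v_i-t)=4-(v_i+\mathbf 1)'t,\qquad i=1,2,3,\\
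\|t-v_4\|/\beta&\ge2\,\mathbf 1'(t-v_4)=6+2\,\mathbf 1't.
\end{aligned}
$$

As $v_1+v_2+v_3=\mathbf 1$, it follows that $\sum_{i\le3}\|t-v_i\|+2\|t-v_4\|\ge24\beta$. Taking $t=T(G_\delta)/\delta$ gives

$$
\sum_{i\le3}b_T(\varepsilon_i;F_{\delta v_i})+2\,b_T(\varepsilon_4;F_{\delta v_4})\ge24\beta\delta.
$$

On the other hand, $\varepsilon_1+\varepsilon_2+\varepsilon_3+2\varepsilon_4=(23+5\zeta)\beta\delta$. Hence

$$
\frac{b_T(\varepsilon_i;F_{\delta v_i})}{\varepsilon_i}\ge\frac{24}{23+5\zeta}
$$

for at least one $i$. Let $\delta\downarrow0$ and then $\zeta\downarrow0$, and use (6.6). □

## REFERENCES

ADROVER, J. G. and RUIZ, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

ADROVER, J. and YOHAI, V. (2002). Projection estimates of multivariate location. *Ann. Statist.* **30** 1760–1781.

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

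BOHNENBLUST, F. (1938). Convex regions and projections in Minkowski spaces. *Ann. of Math.* **39** 301–308.

BOUSQUET, O., KANE, D. and MORAN, S. (2019). The optimal approximation factor in density estimation. In *Proceedings of the 32nd Conference on Learning Theory*.

CHEN, M., GAO, C. and REN, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. *Electron. J. Stat.* **10** 3752–3774.

CHEN, Z. and TYLER, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

GROSS, O. (1964). The rendezvous value of a metric space. In *Advances in Game Theory* 49–53. Princeton Univ. Press.

GUPTA, S., HOPKINS, S. B. and PRICE, E. (2023). Beyond Catoni: Sharper rates for heavy-tailed and robust mean estimation. arXiv:2311.13010.

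HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

JUNG, H. (1901). Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* **123** 241–257.

KIDERLEN, M. and RATAJ, J. (2017). Dilation volumes of sets of finite perimeter. arXiv:1708.09191.

MARONNA, R. A. and YOHAI, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21** 965–990.

MATHERON, G. (1975). *Random Sets and Integral Geometry*. Wiley, New York.

MICCHELLI, C. A. and RIVLIN, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory* 1–54. Plenum, New York.

RIEDEL, M. (1991). Bias-robustness in parametric models generated by groups. *Statistics* **22** 559–578.

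ZUO, Y., CUI, H. and YOUNG, D. (2004). Influence function and maximum bias of projection depth based estimators. *Ann. Statist.* **32** 189–218.
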